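# Translation Equivariance on a Grid Is All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Convolutional Conditional Neural Process (ConvCNP) is justified by a representation theorem for an infinite-dimensional embedding of the data, but the implemented model sees this embedding only on a grid. We determine how much translation equivariance survives the discretization. Consider noisy observations of a stationary process at Poisson inputs of density $D$ in $\mathbb R^d$, encoded with a Gaussian kernel and $K+1$ channels. For every length scale, there is a phase transition at the grid density $\gamma^*=(d+1)D/(K+1)$. Above $\gamma^*$, every translation-equivariant map is a function of the grid values. Below $\gamma^*$, an exactly equivariant function of the grid values cannot depend on any finite set of observations. Consequently, finite ConvCNPs on one fixed grid approach the optimal risk above $\gamma^*$. Below $\gamma^*$ they stay bounded away from it, unless the process is perfectly predictable.

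## 1 Introduction

Conditional Neural Processes (CNPs; Garnelo et al., 2018) learn maps from data sets to predictive distributions. When the data come from a stationary process, the ideal map is translation equivariant (Foong et al., 2020). Gordon et al. (2020) built this symmetry into the ConvCNP. They proved that continuous equivariant maps on suitable collections of sets of bounded size factor through the function $E(Z)=\sum_i\phi(y_i)\psi(\cdot-x_i)$.

A network cannot read a function, so the ConvCNP samples $E(Z)$ on a grid. This step lies outside the theorem, and Gordon et al. observe that the resulting model is only approximately equivariant. Is this a defect of their decoder, or has the grid already destroyed the information that an equivariant predictor needs? The question matters most on large domains, where the grid density stays fixed and the number of observations is unbounded.

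Three things make it difficult. (i) The Gaussian kernel is not band-limited, so aliasing occurs at every grid density. (ii) Random inputs form arbitrarily crowded clusters and leave arbitrarily large holes. (iii) Losing information does not by itself rule out equivariance. If $\psi$ were band-limited within the Nyquist band, then $E(Z)$ would be an exactly equivariant function of its samples, however dense the data.

Our contributions are as follows.

1. We prove that a discretized convolutional deep set represents either all equivariant maps or only degenerate ones, and we locate the transition in every dimension.
2. We show that above the transition the encoder is lossless for a large class of stationary data, with no mixing or separation assumption.
3. We deduce that the same transition decides whether ConvCNPs can approach the optimal risk.

## 2 Background and Formal Problem Statement

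**Notation.** A data set $Z$ is a collection of points $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with finitely many inputs in each bounded region. Write $T_\tau Z$ for the set with all inputs moved by $\tau$. A random data set has *density* $D$ if, almost surely, its number of inputs per unit volume in $[-n,n]^d$ tends to $D$.

**The discretized encoder.** Fix an integer $K\ge1$ and a length scale $\ell>0$. Let
$$\phi(y)=(1,y,\dots,y^K),\qquad \psi(x)=e^{-|x|^2/2\ell^2},\qquad E(Z)=\sum_i\phi(y_i)\psi(\cdot-x_i).$$
The grid of density $\gamma$ is $\Lambda=\gamma^{-1/d}\mathbb Z^d$. Let $h_\tau(Z)$ be the restriction of $E(Z)$ to $\tau+\Lambda$, and put $h=h_0$. The ConvCNP uses $K=1$. Its normalization by the density channel is invertible, so we omit it.

**Data.** Our main model is regression with random inputs.

**Definition 1 (Regression data).** Let $f$ be a jointly measurable stationary process on $\mathbb R^d$ with $\mathbb E|f(0)|^{2K}<\infty$ and $\mathbb E|f(x)-f(0)|=O(|x|^\beta)$ for some $\beta\in(0,1]$. *Regression data* have Poisson inputs of density $D>0$ and outputs $y_i=f(x_i)+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\nu^2)$ and $\nu>0$. The process, the inputs and the noise variables are independent.

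The process need not be Gaussian, ergodic or continuous. The positive results hold in a wider model.

**Definition 2 (Noisy data).** Attach finitely many probability densities on $\mathbb R^{d+1}$ to each grid cell, at random and in a way that is stationary under grid shifts. Given this environment $\omega$, draw one point independently from each density. The resulting set is *noisy* if $\sum_{x_i\in\text{cell}}(1+|y_i|)^K$ has a finite second moment.

Regression data are noisy: take $\omega$ to record $f$ and the number of inputs in each cell. Subject to the moment condition, so is any stationary marked point process whose points have been perturbed by arbitrarily small independent errors with a density.

**Translation equivariance.** Let $\Phi(Z)(x)$ be real-valued and jointly measurable. We consider three properties. The last two refer to a given data distribution.

**Property 1 (Translation equivariant).** $\Phi(T_\tau Z)(x)=\Phi(Z)(x-\tau)$ for all $Z$, $x$ and $\tau\in\mathbb R^d$.

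**Property 2 (Grid representable).** There is a measurable $\rho$ such that, for almost every $x$, $\Phi(Z)(x)=\rho(h(Z))(x)$ almost surely.

**Property 3 (Blind).** For every $x$, almost surely, $\Phi(Z\setminus F)(x)=\Phi(Z)(x)$ for all finite $F\subset Z$.

Every limit in probability of ConvCNPs on the grid $\Lambda$ is grid representable, whatever their depth or receptive field. A blind map, such as the average of all outputs, is unchanged when every observation within any given distance of the target is deleted.

## 3 Discretized Convolutional Deep Sets

Each observation has $d+1$ coordinates, and each grid point stores $K+1$ numbers. The two counts balance at
$$\gamma^*=\frac{d+1}{K+1}\,D.$$
One might expect the class of representable equivariant maps to shrink gradually as $\gamma$ falls below this value. It collapses at once.

**Theorem 1 (All or nothing).** *Consider regression data, with any $d$, $K$ and $\ell$.*

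1. *If $\gamma>\gamma^*$, every translation-equivariant map is grid representable.*
2. *If $\gamma<\gamma^*$, every translation-equivariant, grid-representable map is blind.*

The two halves follow from stronger statements.

**Theorem 2.** *Let $Z$ be noisy with density $D$. If $\gamma>\gamma^*$, then $Z$ is almost surely a measurable function of $h(Z)$.*

Only the mean density enters. A region of any size that holds far more observations than grid points is still recovered.

**Theorem 3.** *Consider regression data with $\gamma<\gamma^*$, and an integer $m\ge1$ with $m^d(1-\gamma/\gamma^*)>K+1$. Let $X(Z)$ be a random variable that, for each $\tau\in m^{-1}\Lambda$, agrees almost surely with a function of $h_\tau(Z)$. Then $X$ is almost surely a function of $f$ alone.*

Thus finitely many shifted copies of the grid share no information about the individual observations, beyond what is in $f$.

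The proofs are in Appendix A. Three points explain them. (i) The tangent vectors of the encoder span as large a space as the count allows. This comes from the location of the zeros of theta functions. (ii) Above $\gamma^*$, their span can be read from $h$ by optimal denoising at vanishing noise, and the span determines $Z$. (iii) Below $\gamma^*$, an infinitesimal motion of one observation is a sum of $m^d$ motions of the whole data set, each invisible on one of the shifted grids. A quantity computable from every one of these grids cannot respond to it.

## 4 Consequences for Convolutional Conditional Neural Processes

**Form of the decoder.** A *finite ConvCNP* applies a ReLU network to a fixed-size window of $h$ around the cell containing the target, together with the target's offset in that cell. It returns a mean and a log-variance. This is a CNN followed by a pointwise MLP. The readout is more flexible than the kernel smoother of Gordon et al., which confines predictions to a fixed linear space. The negative statement below holds for every readout.

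**Risk.** Draw $x^*$ uniformly from a grid cell and let $y^*=f(x^*)+\varepsilon^*$. The risk of a predictor $(\mu,\varsigma^2)$ is $-\mathbb E\log\mathcal N(y^*;\mu,\varsigma^2)$. Let $\mathcal L^*$ be its minimum over all functions of $(Z,x^*)$, and $\mathcal L_\gamma$ its infimum over finite ConvCNPs with the encoder fixed.

**Theorem 4.** *Consider regression data.*

1. *If $\gamma>\gamma^*$, then $\mathcal L_\gamma=\mathcal L^*$. Moreover, for each $\epsilon>0$ there are one finite ConvCNP and a ball such that the network is within $\epsilon$ of optimal when the inputs are restricted to any region containing that ball.*
2. *If $\gamma<\gamma^*$, then $\mathcal L_\gamma>\mathcal L^*$, unless $f(0)$ is almost surely a function of $Z$.*

The exception never occurs for a Gaussian process with a nonzero square-integrable covariance $\kappa$. Even given $f-f(0)\kappa/\kappa(0)$, the posterior precision of $f(0)$ is finite, because $\sum_i\kappa(x_i)^2<\infty$.

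For the usual two-channel encoder, the threshold is $1$, $3/2$ and $2$ grid points per observation in dimensions one, two and three. Above it, the grid need not be refined as the required accuracy increases.

## 5 Related Work and Discussion

**Deep sets.** The theory of sum-decompositions (Zaheer et al., 2017; Wagstaff et al., 2019; Amir et al., 2023) treats sets of bounded size, as does the theorem of Gordon et al. (2020). Young (2026) proves injectivity of the undiscretized embedding and approximation of Gaussian process posteriors for regularly spaced contexts. Our results concern the sampled embedding and irregular contexts of unbounded size.

**Aliasing.** It is known that standard CNN layers fail to commute with continuous translations (Azulay & Weiss, 2019; McGreivy & Hakim, 2022), and that band-limiting can repair this (Karras et al., 2021). Those statements concern particular layers. Theorem 3 covers every measurable decoder. Theorem 2 shows that above the threshold a nonlinear decoder can undo aliasing completely.

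**Sampling.** The count $(d+1)D$ is the rate of innovation of Vetterli et al. (2002), and Wu & Verdú (2010) established dimension as the limit of analog compression. For Gaussian kernels, Gröchenig et al. (2018) prove sharp linear sampling theorems in one dimension. Bernstein & Fernandez-Granda (2019) and McDonald et al. (2020) recover separated spikes in one and two dimensions by convex optimization. Theorem 2 needs no separation and is sharp in all dimensions, but supplies no algorithm. We know of no earlier counterpart of Theorem 3.

**Methods.** Proposition 5 adapts to infinite volume the stationarity lemma for secant varieties (Ådlandsvik, 1988; Nenashev, 2017; Taveira Blomenhofer & Casarotti, 2023). Passing from tangent spaces to identifiability follows the finite-dimensional strategy of Chiantini & Ottaviani (2012) and Massarenti & Mella (2022), though our arguments are probabilistic. Differentiating dimension in the density resembles the area theorem of coding theory (Kudekar et al., 2017). Lemma 8 uses the link between information dimension and estimation error (Wu & Verdú, 2011).

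**Limitations.** We do not settle the case $\gamma=\gamma^*$, and Theorem 3 is proved only for Poisson inputs. The results are qualitative. The decoder may depend on the data distribution and may be badly conditioned. The gap in Theorem 4 may be very small, so it is compatible with good approximate equivariance in practice.

## A Theoretical Results and Proofs

We first develop a dimension count per unit volume (A.1) and apply it to the tangent spaces of the encoder (A.2). This leads to Theorem 2 (A.3). We then construct a decaying right inverse of the linearized encoder (A.4) and use it to prove Theorem 3 (A.5). Theorems 1 and 4 follow in A.6.

Rescale so that $\gamma=1$, and put $k=d+1$ and $C=K+1$. Then $\gamma>\gamma^*$ means $kD<C$. Stationarity refers to $\mathbb Z^d$. A point $(x,y)$ lies in a region of $\mathbb R^d$ if $x$ does. Constants $c,c'>0$ may change from line to line. Let $\Pi_b$ denote regression data with $f=0$ and density $b$.

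For a Poisson process $Z$ with intensity measure $\lambda$, we use the Mecke formula and the Poincaré inequality (Last & Penrose, 2017):
$$\mathbb E\sum_{z\in Z}F(z,Z\setminus z)=\int\mathbb EF(z,Z)\,d\lambda,\qquad \operatorname{Var}F(Z)\le\int\mathbb E\big(F(Z\cup z)-F(Z)\big)^2d\lambda.$$

Let $H_\tau=\ell^2(\tau+\mathbb Z^d;\mathbb R^C)$ and $v_\tau(z)=(\phi(y)\psi(t-x))_t\in H_\tau$. Let $V_\tau(z)\colon\mathbb R^k\to H_\tau$ be the derivative of $v_\tau$ at $z$. We study two linear systems.

- The **plain system** has $H=H_0$ and $V=V_0$.
- The **shifted system** has an integer $m\ge2$, with $\tau$ ranging over the $M=m^d$ points of $m^{-1}\mathbb Z^d\cap[0,1)^d$. Here $H=\bigoplus_\tau H_\tau=\ell^2(m^{-1}\mathbb Z^d;\mathbb R^C)$, and
$$V(z)u=(V_\tau(z)u^\tau)_\tau\qquad\text{on}\qquad\Big\{u\in(\mathbb R^k)^M:\sum_\tau u^\tau=0\Big\}.$$

In either system, $\mathcal T(z)$ is the range of $V(z)$, and $\mathcal T(S)$ is the closed span of $\mathcal T(z)$ over $z\in S$. Translating $z$ by a point of the grid underlying $H$ translates $\mathcal T(z)$. Standard basis vectors of $H$ are written $\mathbf e$, and $P_T$ is the orthogonal projection onto $T$.

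### A.1 Dimension per Unit Volume

The von Neumann dimension of a stationary random closed subspace $T\subseteq H$ is
$$\operatorname{Dim}T=\mathbb E\sum_{\mathbf e\text{ in }[0,1)^d}\langle P_T\mathbf e,\mathbf e\rangle.$$
It is additive over orthogonal sums and vanishes only if $T=0$ almost surely.

For closed subspaces $L$ and $T$, put
$$\operatorname{rk}L=\max_z\dim V(z)^*L,\qquad r(T)=\operatorname{rk}T^\perp=\max_z\dim P_{T^\perp}\mathcal T(z).$$
Call $z$ *generic* for $T$ if it attains the last maximum. By analyticity, the generic points form an open set of full measure. The function $r$ is shift invariant and decreases as $T$ grows.

**Lemma 1.** *Let $(E_z)_{z\in S}$ be a stationary random family of finite-dimensional subspaces with closed span $T$. Suppose that $\iota=\mathbb E\sum_{z\in S\cap[0,1)^d}\dim E_z$ is finite. Then $\operatorname{Dim}T\le\iota$. Equality holds if the family is minimal, meaning that each $E_z$ meets the closed span of the others only in $0$.*

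*Proof.* Consider the summation map $\bigoplus_zE_z\to H$, defined on finite sums. Stationarity gives
$$\mathbb E\sum_{\mathbf e\text{ in }[0,1)^d}\sum_z\|P_{E_z}\mathbf e\|^2=\iota.$$
Hence every $\mathbf e$ lies in the domain of the adjoint, and the map has a closure $A$. Let $U$ be the partial isometry in its polar decomposition, so that $UU^*=P_T$. Summing the squared entries of $U$ by rows and by columns, stationarity gives
$$\operatorname{Dim}T=\mathbb E\sum_{z\in S\cap[0,1)^d}\operatorname{tr}(U^*U)_{zz}\le\iota.$$
If the family is minimal, the range of $A^*$ contains every summand $E_z$. Then $A$ is injective and $U^*U=I$. ∎

**Lemma 2.** *Let $T$ and $S$ be jointly stationary, let $S$ have density $\eta$, and put $T'=\overline{T+\mathcal T(S)}$. Then*
$$\operatorname{Dim}T'\le\operatorname{Dim}T+\eta\,\mathbb Er(T).$$
*If every $z\in S$ is generic for $T'_z=\overline{T+\mathcal T(S\setminus z)}$, then also*
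$$\operatorname{Dim}T'\ge\operatorname{Dim}T+\eta\,\mathbb Er(T').$$

*Proof.* By the ergodic theorem, $\mathbb E[J\cdot\#(S\cap[0,1)^d)]=\eta\,\mathbb EJ$ for every bounded shift-invariant $J$. The first claim follows from Lemma 1, because the spaces $P_{T^\perp}\mathcal T(z)$ span $T'\ominus T$.

For the second, let $E_z=T'\ominus T'_z$. This is a subspace of $T'\ominus T$ of dimension $r(T'_z)\ge r(T')$. A vector in both $E_z$ and the closed span of the other spaces is orthogonal to $T'_z$ and to $\mathcal T(z)$, and so is zero. The family is therefore minimal, and Lemma 1 applies. ∎

### A.2 Tangent Spaces of the Gaussian Encoder

**Lemma 3.** *In the plain system, every deterministic closed $\mathbb Z^d$-invariant subspace $L$ satisfies $\operatorname{rk}L\ge(k/C)\operatorname{Dim}L$.*

*Proof.* Since $\operatorname{Dim}L\le C$, we may assume that $L\ne0$ and $\operatorname{rk}L<k$. Write $F_a(z)=\langle a,v_0(z)\rangle$, so that $\nabla F_a=V^*a$. The Fourier transform of the sequence $n\mapsto F_a(x+n,y)$ is
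$$\big(\hat a(\theta)\cdot\phi(y)\big)\,\vartheta_x(\theta),\qquad \vartheta_x(\theta)=\sum_{n\in\mathbb Z^d}\psi(x+n)e^{-in\cdot\theta}.\tag{1}$$
In particular, $a\mapsto F_a$ is injective.

When $d=1$, Jacobi's triple product shows that the complex zeros of $\vartheta_x$ are given by
$$e^{-i\theta}=-e^{(x+j+1/2)/\ell^2},\qquad j\in\mathbb Z.$$
For $x$ distinct modulo $1$, the functions $1/\vartheta_x$ thus have disjoint nonempty sets of poles, and are linearly independent. In dimension $d$ they are tensor products of such functions, so they are linearly independent for $x$ distinct modulo $\mathbb Z^d$.

Fix a nonzero $a\in L$. Take a point $z^0$ that attains $\operatorname{rk}L$ and has $F_a(z^0)\ne0$. Choose $\operatorname{rk}L$ functions $F_b$, $b\in L$, with independent gradients at $z^0$. Near $z^0$ their gradients span those of all the others. Their common level set therefore contains a small connected manifold $\mathcal M\ni z^0$, of dimension $k-\operatorname{rk}L$, on which every $F_b$ is constant. Since $L$ is shift invariant, (1) is the same nonzero element of $L^2$ for all $z\in\mathcal M$.

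Suppose that $x$ is not constant on $\mathcal M$. Choose $C+1$ points $(x^j,y^j)\in\mathcal M$ with the $x^j$ distinct modulo $\mathbb Z^d$, and a nontrivial relation $\sum_j\alpha_j\phi(y^j)=0$. By (1), $\sum_j\alpha_j/\vartheta_{x^j}$ vanishes on a set of positive measure. It then vanishes identically, contradicting linear independence.

Hence $\mathcal M$ is a segment in the $y$ direction, and $\operatorname{rk}L=d$. As $z^0$ ranges over a dense set, every $F_b$ is independent of $y$. So $L$ lies in the density channel, and $\operatorname{Dim}L\le1$. The claim follows from $d\ge k/C$. ∎

**Lemma 4.** *In the shifted system, let $W$ be an $m^{-1}\mathbb Z^d$-invariant subspace that is the closed span of vectors from $\bigcup_z\mathcal T(z)$. Then $L=W^\perp$ satisfies*
$$\operatorname{rk}L\ge\Big(\frac kC-\frac kM\Big)\operatorname{Dim}L.$$

*Proof.* Order the shifts. Let $L_j$ consist of the elements of $L$ whose first $j-1$ components vanish, and let $L'_j$ be the closure of the set of their $j$th components. Polar decomposition identifies $L'_j$ equivariantly with $L_j\ominus L_{j+1}$, so $\sum_j\operatorname{Dim}L'_j=\operatorname{Dim}L$.

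By this triangular structure and Lemma 3, for almost every $z$ the space $\{(V_\tau(z)^*a^\tau)_\tau:a\in L\}$ has dimension at least $(k/C)\operatorname{Dim}L$. Projecting onto tuples with sum zero loses at most $k$ dimensions. Thus
$$\operatorname{rk}L\ge(k/C)\operatorname{Dim}L-k.$$

Now take the Fourier transform on the fine grid $m^{-1}\mathbb Z^d$. An invariant subspace with countably many generators consists of the functions that lie, at almost every frequency, in the span of the transforms of those generators (Helson, 1964). For $W$ these transforms are analytic, so their span has an almost everywhere constant dimension $j$. Hence $\operatorname{Dim}L=M(C-j)$. If $L\ne0$, then $k\le(k/M)\operatorname{Dim}L$, which gives the claim. ∎

**Proposition 5.** *Almost surely $\mathcal T(\Pi_b)=H$, in the plain system if $bk/C>1$, and in the shifted system if $b(k/C-k/M)>1$.*

*Proof.* By ergodicity, $r(\mathcal T(\Pi_b))$ is almost surely a constant $r_b$. It is a bounded, nonincreasing, integer-valued function of $b$. Since the conclusion is monotone in $b$, we may decrease $b$ slightly and assume that $r_b=r_{b+b/n}$ for some integer $n$.

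Let $S_1,\dots,S_{2n}$ be independent copies of $\Pi_{b/n}$. Fix $z$ outside a null set, and let $N_I=\mathcal T(z)\cap\mathcal T(\bigcup_{i\in I}S_i)$. When $|I|$ is $n$ or $n+1$, this space almost surely has codimension $r_b$ in $\mathcal T(z)$. Nested spaces of equal dimension coincide, so
$$N_{\{1,\dots,n\}}=N_{\{1,\dots,n+1\}}=N_{\{2,\dots,n+1\}}=\dots=N_{\{n+1,\dots,2n\}}.$$
The first and last are independent, so they are deterministic.

Let $\mathcal G$ be the set of all $z$ for which $\mathcal T(z)\cap\mathcal T(\Pi_b)$ is almost surely a fixed subspace $N(z)$ of codimension $r_b$. We have shown that $\mathcal G$ has full measure. It is invariant under the grid underlying $H$, and so is the closed span $W$ of the spaces $N(z)$.

By separability, $W\subseteq\mathcal T(\Pi_b)$ almost surely. Hence $W\cap\mathcal T(z)=N(z)$ on $\mathcal G$, and $\operatorname{rk}W^\perp=r_b$. Apply the second part of Lemma 2 to $W$ and $\Pi_b$, with genericity supplied by the Mecke formula. By Lemma 3 or Lemma 4,
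$$\operatorname{Dim}\mathcal T(\Pi_b)\ge\operatorname{Dim}W+b\operatorname{rk}W^\perp\ge\operatorname{Dim}W+\operatorname{Dim}W^\perp=\operatorname{Dim}H.\qquad∎$$

### A.3 Proof of Theorem 2

Here we use the plain system, and $Z$ is noisy with $kD<C$.

**Lemma 6.** *The family $(\mathcal T(z))_{z\in Z}$ is almost surely minimal, and $\operatorname{Dim}\mathcal T(Z)=kD$.*

*Proof.* Let $Z_a$ be an independent thinning of $Z$ with density $a\le D$. Take $\Pi_b$ independent of it, and put $\Delta(a,b)=\operatorname{Dim}\mathcal T(Z_a\cup\Pi_b)$. By Lemma 2, $\Delta$ is $k$-Lipschitz in each variable. Since $\Delta(0,0)=0$ and $\Delta(0,b)=C$ for $b>C/k$, we have $\Delta(0,b)=kb$ for $b\le C/k$.

Each point of $Z$ has a density given $\omega$ and the other points, so it is generic for their span. Wherever $\Delta$ is differentiable, Lemma 2 therefore gives
$$\partial_b\Delta\le\mathbb E\,r(\mathcal T(Z_a\cup\Pi_b))\le\partial_a\Delta.$$
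Integrate along almost every line of slope $-1$ and use continuity. For small $b>0$,
$$k(D+b)=\Delta(0,D+b)\le\Delta(D,b)\le kD+b\,\mathbb E\,r(\mathcal T(Z)).$$
Thus $r(\mathcal T(Z))=k$ almost surely, and so $r(\mathcal T(Z\setminus z))=k$ for every $z\in Z$. By genericity, $\mathcal T(z)$ has dimension $k$ and meets $\mathcal T(Z\setminus z)$ only in $0$. Lemma 1 gives the dimension. ∎

**Lemma 7.** *Almost surely, $Z=\{z\in\mathbb R^k:\mathcal T(z)\subseteq\mathcal T(Z)\}$.*

*Proof.* For a data set $S$, define
$$\operatorname{supp}_S(z)=\{z_i\in S:\mathcal T(z)\not\subseteq\mathcal T(S\setminus z_i)\}.$$

*There are only countably many supports.* The condition $z_i\notin\operatorname{supp}_S(z)$ says that $g_i(z)=\|P_{\mathcal T(S\setminus z_i)^\perp}V(z)\|_{\rm HS}^2$ vanishes. Each $g_i$ extends to an entire function. On a compact set, any intersection of complex analytic sets equals a finite subintersection (Chirka, 1989).

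Fix a closed ball of integer radius about the origin that contains $z$. In this ball, the common zero set of all the $g_i$ that vanish at $z$ is cut out by finitely many of them. This finite list determines the support, since $g_i(z)=0$ exactly when $g_i$ vanishes on that zero set.

*An extra point has infinite support.* Suppose that $z\notin Z$ and $\mathcal T(z)\subseteq\mathcal T(Z)$. The spaces $E_i=\mathcal T(Z)\ominus\mathcal T(Z\setminus z_i)$ have dimension $k$ and form a minimal family, as in Lemma 2. By Lemmas 1 and 6, they span $\mathcal T(Z)$.

Assume that $\operatorname{supp}_Z(z)$ is finite, and let $w=\partial_{x_1}v_0(z)$. For each $z_i$ in the support, choose $w_i\in\mathcal T(z_i)$ with $P_{E_i}w_i=P_{E_i}w$. Then $w-\sum_iw_i$ is orthogonal to every $E_j$, so it is zero.

Divide this identity by $\psi(t)$. On $\mathbb Z^d$, the exponentials $e^{t\cdot x/\ell^2}$ with distinct $x$ are linearly independent over the polynomials. Since the inputs of $Z$ are distinct, $x=x_i$ and $w=w_i$ for some $i$. Comparing the terms linear in $t$ shows that $\phi(y)$ is proportional to $\phi(y_i)$. Thus $z=z_i$, a contradiction.

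*Infinite supports are impossible.* Select each point of $Z$ independently with a small probability $\eta$, and pair each selected point with a fresh draw from its density. The enlarged set $U$ is noisy with density $(1+\eta)D<C/k$, so its tangent spaces form a minimal family. It follows that $\mathcal T(Z)\cap\mathcal T(U\setminus z_i)=\mathcal T(Z\setminus z_i)$ for $z_i\in Z$. Every extra point therefore satisfies
$$\operatorname{supp}_U(z)=\operatorname{supp}_Z(z)\subseteq Z.$$

The selection is independent of $Z$. Almost surely, then, each of the countably many infinite $Z$-supports contains infinitely many selected points. On the other hand, given $U$ and its unordered pairs, $Z$ is obtained by tossing a fair coin for each pair. Each of the countably many $U$-supports that meets infinitely many pairs thus lies in $Z$ with probability zero. So there is almost surely no extra point. ∎

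**Lemma 8.** *The projection $P=P_{\mathcal T(Z)}$ is almost surely a function of $h(Z)$.*

*Proof.* Let $\xi$ be independent standard Gaussian noise on all coordinates of $h$, and let $\xi_0\in\mathbb R^C$ be its value at the origin. Put
$$Y_\sigma=h+\sigma\xi,\qquad S_\sigma=\mathbb E[\xi_0\mid Y_\sigma],\qquad \alpha(\sigma)=\mathbb E|S_\sigma|^2.$$
Let $(P\xi)_0$ be the vector of Gaussian sums $\langle P\mathbf e,\xi\rangle$, over $\mathbf e$ at the origin. We will show that $S_\sigma$ tends along a subsequence to $\xi_0-(P\xi)_0$, whose second moment is $C-kD$.

*Step 1: $\limsup_{\sigma\to0}\alpha(\sigma)\ge C-kD$.* Let $h_Q$ be the restriction of $h$ to a large cube $Q$, and let $I_\sigma=I(h_Q;h_Q+\sigma\xi_Q)$. The identity of Guo et al. (2005) states that
$$I_\sigma=\int_\sigma^\infty\operatorname{mmse}(u)\,u^{-3}\,du,$$
where $\operatorname{mmse}(u)$ is the least mean squared error in estimating $h_Q$ from $h_Q+u\xi_Q$. Observing all of $Y_u$ can only help, so $\operatorname{mmse}(u)\ge|Q|u^2(C-\alpha(u))$.

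Round the points of $Z\cap Q$ to $\sigma\mathbb Z^k$, with $1/\sigma$ an integer, to obtain $\hat Z$. Encoding cell by cell shows that $\hat Z$ has entropy at most $|Q|(kD\log(1/\sigma)+c)$. The moment assumption and the decay of $\psi$ give
$$\mathbb E\|h_Q-h_Q(\hat Z)\|^2\le c\sigma^2|Q|+o(|Q|).$$
The information in the channel conditional on $\hat Z$ is at most this error divided by $2\sigma^2$. Letting $Q$ grow, we obtain
$$\int_\sigma^1(C-\alpha(u))\frac{du}u\le kD\log(1/\sigma)+c,$$
which proves the step.

*Step 2: $\mathbb E[S_\sigma\cdot(P\xi)_0]\to0$.* The variables $S_\sigma$ are bounded in $L^4$. By truncation, it suffices to show that $\mathbb E[G_\sigma(Y_\sigma)\langle P\mathbf e,\xi\rangle]\to0$ for any measurable functions with $|G_\sigma|\le1$.

Condition on $\omega$ and enumerate its densities. The vector $P\mathbf e$ is an $L^2$ limit of finite sums $\sum_jV(z_j)u_j(Z)$, where $u_j$ is bounded and vanishes unless $z_j$ lies in a compact set. Treat one term, and condition also on the points other than $z_j$. Its expectation has the form
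$$\int\mathbb E_\xi\big[G_\sigma(h'+v_0(z)+\sigma\xi)\,\langle V(z)w(z),\xi\rangle\big]\,dz,\tag{2}$$
with $w\in L^1$ compactly supported.

This is at most $c\|w\|_1$ uniformly in $\sigma$, so we may take $w$ smooth. Put $\Gamma(z)=\mathbb E_\xi G_\sigma(h'+v_0(z)+\sigma\xi)$. By the Cameron–Martin formula, (2) equals
$$\sigma\int w\cdot\nabla\Gamma=-\sigma\int\Gamma\operatorname{div}w\longrightarrow0.$$
Dominated convergence removes the conditioning.

*Step 3.* Since $\mathbb E[S_\sigma\cdot\xi_0]=\alpha(\sigma)$, Step 2 gives
$$\mathbb E\big|S_\sigma-\xi_0+(P\xi)_0\big|^2=C-kD-\alpha(\sigma)+o(1).$$
By Step 1 this tends to zero along a subsequence. So $\langle P\mathbf e,\xi\rangle$ is a function of $(h,\xi)$. Multiplying by a coordinate of $\xi$ and integrating out $\xi$ shows that each entry of $P\mathbf e$ is a function of $h$. Stationarity gives the other entries of $P$. ∎

By Lemmas 7 and 8, $h$ is injective on a Borel set of full probability. Its inverse there is measurable by the Lusin–Souslin theorem. This proves Theorem 2. ∎

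### A.4 A Decaying Right Inverse

We now assume the hypotheses of Theorem 3 and use the shifted system. The condition on $m$ reads $D(k/C-k/M)>1$. Choose $D_0<D_1<D$ such that $D_0$ also satisfies it. Write $Au=\sum_iV(z_i)u_i$.

Proposition 5 gives only a dense range. We first improve this to a quantitative local statement.

**Lemma 9.** *There is $c_0>0$ such that the following holds for all large $s$. Let $a\in H$ have $\|a\|\le1$, and let $t\in m^{-1}\mathbb Z^d$. Suppose that*
$$\max_{y\in\{0,\dots,K\}}|V(x,y)^*a|\le e^{-s/4}$$
*on at least half, by volume, of the ball $|x-t|\le c_0\sqrt s$. Then $|a_t|\le e^{-s/10}$.*

*Proof.* We use the Remez inequality of Brudnyi & Ganzburg (1973), combined with Bernstein's growth bound. There is $c_1=c_1(d)\ge2$ such that a polynomial of degree $j$ bounded by $1$ on half of the real unit ball is bounded by $c_1^j$ on the complex unit ball.

Suppose that $G$ is holomorphic with $|G|\le1$ on the complex ball of radius $c_1^2$, and that $|G|\le\delta\le1$ on half of the real unit ball. Its Taylor polynomial of degree $\lfloor\log(1/\delta)/\log c_1^2\rfloor$ has error at most $2\delta$ on the complex unit ball. Therefore
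$$|G|\le5\sqrt\delta\quad\text{on the complex unit ball.}\tag{3}$$

Translate so that $t=0$. Fix a shift $\tau\ne0$ and $y\in\{0,\dots,K\}$, and put
$$F(x)=\langle a^0,v_0(x,y)\rangle-\langle a^\tau,v_\tau(x,y)\rangle=\sum_{t'\in m^{-1}\mathbb Z^d}b_{t'}\psi(x-t').$$
The coefficients are bounded, and $b_0=a_0\cdot\phi(y)$. For real $x$ we have $|\nabla F|\le\sqrt2\,|V(x,y)^*a|$. For complex $x$ we have $|\nabla F|\le ce^{|\operatorname{Im}x|^2/\ell^2}$. Take $c_0=\ell/(10c_1^2)$. After rescaling, (3) gives $|\nabla F|\le ce^{-0.12s}$ on the complex ball of radius $c_0\sqrt s$.

For real $\theta$,
$$e^{-|\theta|^2/2\ell^2}F(i\theta)=\sum_{t'}b_{t'}\psi(t')e^{i\theta\cdot t'/\ell^2}.$$
This function has mean $b_0$ and period $p=2\pi m\ell^2$ in each variable. In particular,
$$F(ip,0,\dots,0)-F(0)=(e^{p^2/2\ell^2}-1)F(0).$$
The gradient bound thus controls $F(0)$, then $F$ over a whole period, and then $b_0$, all by $ce^{-0.12s}$. Since $\phi(0),\dots,\phi(K)$ is a basis of $\mathbb R^C$, the claim follows. ∎

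By Markov's inequality and Borel–Cantelli, almost surely, for all large dyadic $n$,
$$\int_{|x|\le2n}|f|\le n^{d+1},\qquad\sum_{|x_i|\le2n}(1+|y_i|)^K\le n^{d+1}.\tag{4}$$

**Lemma 10.** *Put $s=n^{5/4}$ and $R=\lceil\sqrt s\log s\rceil$. Almost surely, the following holds for all large dyadic $n$. For each basis vector $\mathbf e$ at a site $t$ with $|t|\le n$, there is $u$ supported on $\{i:|x_i-t|\le3\sqrt d\,R\}$ such that*
$$\|u\|_2\le e^{s/2},\qquad\|\mathbf e-Au\|\le e^{-s/20}.$$

*Proof.* For a finite set $S$, define
$$J_S=\sum_{z\in S}V(z)V(z)^*,\qquad G_S=(I+e^sJ_S)^{-1},\qquad\Psi(S)=\log\det(I+e^sJ_S).$$
The gain from one more point is
$$g(z\mid S)=\Psi(S\cup z)-\Psi(S)=\log\det\big(I+e^sV(z)^*G_SV(z)\big).$$
It decreases as $S$ grows, and $0\le g\le c(s+\log(e+|y|))$. Let $\bar g(x\mid S)$ be its average over $y\sim\mathcal N(f(x),\nu^2)$.

The function $e^g$ is a polynomial in $y$ of bounded degree. For any such polynomial $p$,
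$$\log|p(y)|\le\mathbb E\log|p(\mu+\varepsilon)|+c\log(e+|y|+|\mu|),\qquad\varepsilon\sim\mathcal N(0,\nu^2).\tag{5}$$
To see this, factor $p$ and use $\mathbb E\log|\zeta+\varepsilon|\ge\log(1+|\zeta|)-c$ for $\zeta\in\mathbb C$.

*Step 1: the mean gain is $o(s)$ when $f=0$.* Let $Q=[0,R)^d$ and $b\in\{D_0,D_1\}$. We claim that
$$\mathbb E\Psi(\Pi_b\cap Q)=(CM+o(1))\,sR^d.\tag{6}$$
The mean diagonal entry of $J_{\Pi_b\cap Q}$ at a site $t$ is at most $ce^{-c'\operatorname{dist}(t,Q)^2}$. Since $R/\sqrt s\to\infty$, the inequalities of Hadamard and Jensen give the upper bound.

For the lower bound, convexity in $s$ gives, for fixed $s_0<s$,
$$\Psi(S)\ge(s-s_0)\sum_{\mathbf e}\Big(1-\langle(I+e^{s_0}J_S)^{-1}\mathbf e,\mathbf e\rangle\Big).$$
The inner product equals $\min_u\{\|\mathbf e-\sum_{z\in S}V(z)u_z\|^2+e^{-s_0}\|u\|_2^2\}$. By Proposition 5, its mean is arbitrarily small once $s_0$ is large and $\mathbf e$ is far enough inside $Q$. This proves (6).

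The derivative of the left side of (6) in $b$ is $\int_Q\mathbb E\bar g(x\mid\Pi_b\cap Q)\,dx$, which decreases in $b$. At $b=D_1$ it is therefore $o(sR^d)$. Stationarity and monotonicity now give
$$\int_{[0,1)^d}\mathbb E\,\bar g\big(x\mid\Pi_{D_1}\cap[-R,R]^d\big)\,dx=o(s).\tag{7}$$

*Step 2: the gain is small in every ball.* Condition on an $f$ satisfying the first bound in (4). For $t_0\in\mathbb Z^d$ with $|t_0|\le3n/2$, let $B$ be the ball of radius $2c_0\sqrt s$ about $t_0$, and now let $Q=t_0+[-2R,2R]^d$. By Jensen's inequality,
$$\int_Q\log^2(e+|f|)\le cR^d\log^2n.$$

Put $\eta=D-D_1$. By thinning $Z\cap Q$, take a Poisson process $S$ of input density $D_1$ on $Q$. Take also an independent increasing family $(W_b)_{0\le b\le\eta}$ of input density $b$ on $B$, with $S\cup W_\eta\subseteq Z\cap Q$. Let $\Xi=\Psi(S\cup W_\eta)-\Psi(S)$.

If $f=0$, then (7) gives $\mathbb E\Xi=o(s^{1+d/2})$. For general $f$, replace the outputs one at a time and apply (5) in both directions. This changes $\mathbb E\Xi$ by at most $cR^d\log n$, so the same estimate holds.

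The Poincaré inequality gives $\operatorname{Var}\Xi\le cs^2R^d$. Moreover,
$$\Xi-\int_0^\eta\!\!\int_B\bar g(x\mid S\cup W_b)\,dx\,db$$
is a compensated Poisson integral with second moment at most $cs^2R^d$. Fix $\epsilon>0$. By monotonicity and Chebyshev's inequality, for large $n$,
$$\int_B\bar g(x\mid Z\cap Q)\,dx\le\epsilon s^{1+d/2}\tag{8}$$
except with probability $c_\epsilon R^d/s^d$.

Choose $O(n^ds^{-d/2})$ centres $t_0$ so that each site with $|t|\le n$ is within $c_0\sqrt s$ of one. The probability that (8) fails for some centre is $O(n^{-d/4}\log^dn)$. This is summable over dyadic $n$, so eventually (8) holds for all of them.

*Step 3: construction of $u$.* Given $t$, take such a nearby centre and write $G=G_{Z\cap Q}$. If $\epsilon$ is small, then (5), (8) and Markov's inequality give
$$\max_{y\in\{0,\dots,K\}}g(x,y\mid Z\cap Q)\le s/2$$
on at least half of the ball $|x-t|\le c_0\sqrt s$.

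The vector $a=G\mathbf e$ has $\|a\|\le1$ and $|V^*a|^2\le\|V^*GV\|\le e^{g-s}$. Lemma 9 therefore gives $\langle G\mathbf e,\mathbf e\rangle\le e^{-s/10}$. Set $u_i=e^sV(z_i)^*G\mathbf e$ for $z_i\in Z\cap Q$. Then $\|u\|_2^2\le e^s$ and $\mathbf e-Au=G\mathbf e$. Finally, $\|G\mathbf e\|^2\le\langle G\mathbf e,\mathbf e\rangle$. ∎

Define weighted $\ell^1$ spaces $\mathcal E$ and $\mathcal U$ by
$$\|a\|_{\mathcal E}=\sum_te^{3|t|^{3/2}}\|a_t\|_1,\qquad\|u\|_{\mathcal U}=\sum_ie^{2.5|x_i|^{3/2}}|u_i|.$$

**Lemma 11.** *Almost surely there is a bounded linear map $\mathsf B\colon\mathcal E\to\mathcal U$ with $\|I-A\mathsf B\|_{\mathcal E\to\mathcal E}\le1/4$.*

*Proof.* It suffices to check norms on basis vectors. For $\mathbf e$ at the site $t$, let $n$ be the least dyadic integer with $n\ge\max(|t|,n_0)$. Let $\mathsf B\mathbf e$ be the vector from Lemma 10. By (4), $\|\mathsf B\mathbf e\|_{\mathcal U}\le e^{(2.5+o(1))|t|^{3/2}}$ as $|t|\to\infty$, so $\mathsf B$ is bounded.

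Consider an entry of $\mathbf e-A\mathsf B\mathbf e$ at distance $\varrho$ from $t$. Its weight exceeds the weight at $t$ by a factor of at most $\exp(5\varrho\sqrt{n+\varrho})$.

- If $\varrho\le6\sqrt d\,R$, this factor is $e^{o(s)}$, because $R\sqrt n=O(n^{9/8}\log n)$. The entry is at most $e^{-s/20}$.
- Otherwise the entry is at most $n^ce^{s/2-c'\varrho^2}$, and both $s$ and $\varrho\sqrt{n+\varrho}$ are $o(\varrho^2)$.

Summing over sites shows that $\|\mathbf e-A\mathsf B\mathbf e\|_{\mathcal E}/\|\mathbf e\|_{\mathcal E}\to0$ uniformly as $n_0\to\infty$. ∎

### A.5 Proof of Theorem 3

We may assume that $X$ is bounded. We will show that $X(Z\cup z)$ does not depend on the added point $z$.

*Step 1: a small perturbation.* Let $n_i\in\mathbb Z^d$ label the cell of $x_i$. Put $w_i=\delta e^{-|n_i|^{3/2}}\zeta_i$, where the $\zeta_i$ are independent with a common smooth density supported in the unit ball of $\mathbb R^k$. Here $\delta\le1$ runs through a sequence tending to zero. Write $\pi_i$ for the density of $w_i$, $\pi$ for their joint law, and $Z^w=\{z_i+w_i\}$.

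Given $f$, the sets $Z$ and $Z^w$ are Poisson. Call their intensities $q$ and $q_\delta$, so that $q(x,y)=D\,\mathcal N(y;f(x),\nu^2)$. The regularity of $f$ gives
$$\mathbb E\|q_\delta-q\|_1\le c\sum_{n\in\mathbb Z^d}\big(\delta e^{-|n|^{3/2}}\big)^\beta\longrightarrow0.$$
Hence the law of $Z^w$ tends to that of $Z$ in total variation.

Each of the two processes is a Poisson process of intensity $\min(q,q_\delta)$ together with finitely many independent points. Since $q>0$ everywhere, the Mecke formula shows that the law of $Z^w$ is absolutely continuous with respect to that of $Z$. The same holds for $Z^w\cup z$ when $z$ has a density.

Consequently, for almost every $(f,Z)$ and each $\tau$, the function $(z,w)\mapsto X(Z^w\cup z)$ agrees $dz\otimes\pi$-almost everywhere with a function of $h_\tau(Z^w\cup z)$. Fix such a pair $(f,Z)$ for which (4) and Lemma 11 hold. Constants may now depend on it.

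*Step 2: invisible motions.* Put $A_wu=\sum_iV(z_i+w_i)u_i$. By (4) and Gaussian decay, the first derivatives of $V$ within distance $1$ of $z_i$ have norm at most $ce^{3.1|x_i|^{3/2}}$ as maps into $\mathcal E$. Therefore $\|A_w-A\|_{\mathcal U\to\mathcal E}\le c\delta$. For small $\delta$, the operator $A_w\mathsf B$ is invertible on $\mathcal E$ for every $w$, and its inverse has norm at most $2$.

Fix a direction $p\in\mathbb R^k$, and define
$$u(z,w)=-\tfrac1M\,\mathsf B(A_w\mathsf B)^{-1}\big(V_\tau(z)p\big)_\tau.$$
By construction, for every $i$ and every $\tau$ respectively,
$$\sum_\tau u_i^\tau=0,\qquad\tfrac1MV_\tau(z)p+\sum_iV_\tau(z_i+w_i)u_i^\tau=0.\tag{9}$$

The derivative of $A_w\mathsf B$ in $w_i$ has norm at most $ce^{0.6|x_i|^{3/2}}$. So, uniformly in $w$ and locally uniformly in $z$,
$$|u_i|\le ce^{-2.5|x_i|^{3/2}},\qquad|\nabla_{w_i}u_i|\le ce^{-1.9|x_i|^{3/2}}.\tag{10}$$

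*Step 3: integration by parts.* Let $\chi$ be a smooth compactly supported function of $z$ and finitely many $w_i$. With $\partial_p$ denoting the derivative in $z$ along $p$, put
$$\Omega_\tau=\tfrac1M\partial_p\chi+\sum_i\frac{\operatorname{div}_{w_i}(\pi_i\,\chi\,u_i^\tau)}{\pi_i}.$$
We have $\int|\nabla\pi_i|=c\delta^{-1}e^{|n_i|^{3/2}}$. By (4) and (10), the series converges in $L^1(dz\otimes\pi)$.

Let $G$ be a smooth function of finitely many coordinates, bounded and with bounded gradient. Integrating by parts term by term, and using the second identity in (9), gives
$$\int G\big(h_\tau(Z^w\cup z)\big)\,\Omega_\tau\,dz\,d\pi=0.$$
A monotone class argument extends this to every bounded measurable $G$. By Step 1, we may thus replace $G(h_\tau)$ by $X$, for every $\tau$.

The first identity in (9) gives $\sum_\tau\Omega_\tau=\partial_p\chi$. Hence
$$\int X(Z^w\cup z)\,\partial_p\chi\,dz\,d\pi=0$$
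for all $p$ and $\chi$. For almost every $w$, the function $z\mapsto X(Z^w\cup z)$ is therefore almost everywhere constant.

This holds for almost every $(f,Z)$ once $\delta$ is small enough, so its overall probability tends to one as $\delta\to0$. By convergence in total variation, almost surely $X(Z\cup z)=X'(Z)$ for almost every $z$, for some function $X'$.

*Step 4: conclusion.* Condition on $f$. Approximate $X$ in $L^2$ by a bounded function $X_0$ of the points in a bounded region. Take a set $B'$ of intensity mass one outside that region. By the Mecke formula,
$$\mathbb E|X'-X_0|=\mathbb E\big[\#(Z\cap B')\,|X-X_0|\big]\le\sqrt2\,\|X-X_0\|_2.$$
It follows that $X'=X$. Adding a point thus leaves $X$ unchanged, and the Poincaré inequality gives $\operatorname{Var}(X\mid f)=0$. ∎

### A.6 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* For the first part, compose $\Phi$ with the inverse from Theorem 2.

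For the second, equivariance and stationarity give, for almost every $x$ and every $\tau\in m^{-1}\mathbb Z^d$,
$$\Phi(Z)(x)=\Phi(T_{-\tau}Z)(x-\tau)=\rho\big(h(T_{-\tau}Z)\big)(x-\tau)\quad\text{almost surely.}$$
The sequence $h(T_{-\tau}Z)$ is $h_\tau(Z)$ reindexed. By Theorem 3, $\Phi(Z)(x)$ is almost surely a function of $f$. Stationarity extends this from almost every $x$ to every $x$. By the iterated Mecke formula given $f$, almost surely $\Phi(Z\setminus F)(x)$ equals the same function of $f$ for every finite $F\subset Z$. ∎

*Proof of Theorem 4.* The optimal predictor is the conditional mean $\mu^*$ and variance $\varsigma^{*2}\ge\nu^2$ of $y^*$ given $(Z,x^*)$. The excess risk of another predictor is
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(\mu^*,\varsigma^{*2})\,\|\,\mathcal N(\mu,\varsigma^2)\big).$$

Suppose that $\gamma>\gamma^*$. By Theorem 2, $\mu^*$ and $\log\varsigma^{*2}$ are square-integrable functions of $(h,x^*)$. Bounded ReLU networks on finite windows are dense in this $L^2$ space, and we may clip the log-variance from below at $\log\nu^2$. The risks of these approximations converge to $\mathcal L^*$.

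Fix such a network with risk below $\mathcal L^*+\epsilon/2$. It is bounded and Lipschitz, so deleting any inputs outside a large ball changes its risk by less than $\epsilon/2$. Restricting the inputs to a region cannot lower the optimal risk. This proves the first part.

Suppose that $\gamma<\gamma^*$ and $\mathcal L_\gamma=\mathcal L^*$. The best predictor based on $(h,x^*)$ exists, and it then has zero excess risk. So the posterior mean map $\mathbb E[f(x)\mid Z]$, which has an equivariant version, is grid representable. By the proof of Theorem 1, $\mu_0=\mathbb E[f(0)\mid Z]$ is almost surely a function of $f$.

For a ball $B$ about the origin, condition first on $Z$ and then, separately, on $f$. This gives
$$0=\mathbb E\Big[(f(0)-\mu_0)\sum_{x_i\in B}y_i\Big]=D\int_B\mathbb E\big[(f(0)-\mu_0)f(x)\big]\,dx.$$
A measurable stationary process with finite variance is mean-square continuous. Dividing by $|B|$ and shrinking $B$ yields
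$$\mathbb E(f(0)-\mu_0)^2=\mathbb E\big[(f(0)-\mu_0)f(0)\big]=0.$$
Hence $f(0)$ is almost surely a function of $Z$. ∎
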